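# Multitask Learning with Expert Advice in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when rounds from $K$ tasks are interleaved arbitrarily and the forecaster competes with the best assignment of $m$ out of $N$ experts to the tasks. The "ideal" forecaster of Abernethy, Bartlett and Rakhlin has complexity term $K\ln m+m\ln(N/m)$, and the efficient algorithms known to match it evaluate all $N$ experts on every round. We give a randomized forecaster that consults $M$ experts and spends $\tilde O(M)$ amortized time per round. On every sequence fixed in advance, its complexity term is $\tilde O(K+m(N+K)/M)$, which is optimal up to logarithmic factors. When tasks are numerous and $M$ is not too small, we determine the optimal term up to a constant factor: it is $K\ln m\cdot\ln N/\ln M$. In that case $mN^\epsilon$ experts per round suffice for the ideal bound, up to a factor $O(1/\epsilon)$.

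## 1 Introduction

In prediction with expert advice, a *forecaster* repeatedly merges the predictions of $N$ *experts*, observes an outcome, and suffers a loss. Its aim is a total loss close to that of the best expert; see Cesa-Bianchi and Lugosi [1]. Abernethy, Bartlett and Rakhlin [2] extended this model to $K$ related *tasks*. Every round carries a task label, and the forecaster competes with the best way of serving all tasks from a set of $m$ experts. In the *shifting multitask problem* the labels arrive in any order.

Their ideal forecaster has a loss bound with complexity term $K\ln m+m\ln(N/m)$, but its predictions are hard to compute. Their efficient forecaster, based on the mixing method of [3], pays for every change of task. Koolen, Adamskiy and Warmuth [4] removed this payment by using specialists. Herbster, Pasteris and Tse [5], who also allow the best expert to change within a task, obtain the term $m\ln(N/m)+K(\ln m+1)$ for the present problem in $O(N)$ time per round.

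Linear time is optimal for a forecaster that reads all the advice, but reading it may be the main expense. Think of a service with many users and a large library of predictive models. A few models may suit almost every user, and running the whole library on every request is then wasteful. With one task, consulting only $M$ experts per round multiplies the complexity term by about $N/M$, and this is unavoidable [6]. Treating tasks separately in this way gives the term $K(N/M)\ln N$. Must every task pay the factor $N/M$?

We show that only the search for the $m$ good experts has to pay it. Our main result, Theorem 2, is a forecaster for the shifting multitask problem that consults $M$ experts and uses $\tilde O(M)$ amortized time per round. For $m$ small compared with $M$ and $N/M$, its complexity term is
$$O\Big(K\ln m\cdot\frac{\ln N}{\ln M}\Big)+\tilde O\Big(\frac{mN}{M}\Big).$$
The first term is optimal up to a constant and the second up to logarithmic factors. With many tasks we thus recover the bounds of [2, 4, 5], up to a constant, with polynomially less time and advice. The guarantee holds in expectation, on sequences that do not depend on the forecaster's coins.

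Bounds additive in the numbers of tasks and actions are known for stochastic bandits whose contexts form a few groups with identical mean rewards [7, 8]. Bandit tasks that arrive one after another and share a few optimal arms are studied in [9, 10]. Those works use weaker feedback than ours, but they rely on stochastic rewards or sequential presentation. We assume neither.

Several ingredients come from earlier work. We mix predictions with specialists [11], using a product prior over sets of tasks as in [4, 5]. Testing each action on random contexts at several accuracies appears in [7]. Layers of sampled experts are used for a single task, with all losses visible, in [12–14]. What is new here is a way to make sampled experts stand in for unsampled ones across many tasks, and to detect from partial observations the experts for which this fails.

Section 2 fixes the setting and Section 3 gives the lower bound. Section 4 develops our basic procedure, and Section 5 builds the forecaster from it. Longer proofs are in Appendix A.

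## 2 Formal Setting

On round $t=1,\dots,T$ the forecaster learns a task $\kappa(t)\in[K]$, and expert $i\in[N]$ predicts $f_i^t\in[0,1]$. The forecaster predicts $\hat p^t\in[0,1]$ and then sees $y^t\in\{0,1\}$. The loss $\ell$ takes values in $[0,1]$ and is convex in its first argument. We write $\ell_i^t=\ell(f_i^t,y^t)$, $\tau(k)=\{t:\kappa(t)=k\}$, $L_{k,i}=\sum_{t\in\tau(k)}\ell_i^t$ and $\hat L=\sum_t\ell(\hat p^t,y^t)$.

### 2.1 The Comparator and the Ideal Bound

For $2\le m\le\min\{N,K\}$, the comparator is
$$L_*=\min_{S\subseteq[N],\,|S|=m}\ \sum_{k=1}^K\min_{i\in S}L_{k,i}.$$
With $c_\eta=\eta/(1-e^{-\eta})$, the ideal forecaster satisfies [2, Theorem 1]
$$\hat L\le c_\eta L_*+\frac{O(\Gamma)}{\eta},\qquad \Gamma=K\ln m+m\ln\frac Nm,\tag{1}$$
for $\eta\in(0,1]$. We call $\Gamma$ the *complexity term* of a bound of this form.

### 2.2 Reading Part of the Advice

A forecaster has *budget* $M\le N$ if it reads at most $M$ of the values $f_i^t$ before predicting on round $t$, and never learns the others. The tasks, advice and outcomes are arbitrary but fixed in advance. The forecaster knows $N$, $K$ and $T$. We put
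$$\Lambda=\lceil 20\ln(NKT)\rceil ,$$
so that $\Lambda\ge28$ and $\log_2N\le\Lambda/10$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ hides fixed powers of $\Lambda$. Arithmetic operations, exponentials, logarithms, random draws, and evaluations of one expert or one loss take unit time.

## 3 How Much Advice Is Necessary

We first show what a budget must cost, whatever the running time.

**Theorem 1.** *Consider the absolute loss. For $\gamma\in(0,1]$ let*
$$\Gamma_\gamma=K\ln m\Big(1+\frac{\ln N}{\ln(mM/\gamma)}\Big)+\frac{m(N+K)}{M}.$$
*There is a distribution on sequences of length $O(\Gamma_\gamma/\gamma^2)$ under which every forecaster with budget $M$ has $\mathbb E[\hat L-L_*]=\Omega(\Gamma_\gamma/\gamma)$. For $\gamma=1$, these sequences have $L_*=0$.*

The second term is the usual cost of locating a good expert. The first comes from interleaving. The experts drop out in stages, and in each stage most tasks lose all the experts they have consulted so far. Such a task must learn its choice among $m$ alternatives again.

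## 4 The Ladder Algorithm

We work for now in an auxiliary game. Vectors $x^1,\dots,x^T\in[0,1]^N$ and the task labels are fixed in advance. A learner plays a distribution $w^t$ on $[N]$ and suffers the *mix loss*
$$\hat x^t=-\ln\sum_iw_i^te^{-x_i^t}\in[0,1].$$
It observes $x^t$ only on a set chosen beforehand, its *view*. Let $X_{k,i}(t)$ be the sum of $x_i^{t'}$ over the rounds $t'\le t$ of task $k$. "Time $t$" means just after round $t$.

### 4.1 Specialists and Committees

A *specialist* $g$ is awake on some rounds. When awake it proposes a distribution on $[N]$, with mix loss $x_g^t$. The specialist algorithm [11] keeps weights $v_g$, plays the weighted average of the awake proposals, and multiplies each awake weight by $e^{\hat x^t-x_g^t}$.

**Lemma 1 ([11]).** *Suppose the initial weights $v_g^0$ sum to at most one and some specialist is awake on every round. Then at all times, the sum of $\hat x^t-x_g^t$ over the past awake rounds of $g$ is at most $\ln(1/v_g^0)$.*

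*Proof.* The update preserves the total weight of the awake specialists. Hence no weight ever exceeds one. □

The next notion says when a few experts can replace another. It resembles the comparison of a candidate with a committee in voting theory [15], with tasks as voters.

**Definition 1.** *Let $H$ be a real matrix indexed by $[K]\times U$, let $R\subseteq U$, and let $\beta$ be a positive integer. An element $i\in U$ is $\beta$-covered by $R$ if some nonempty $C\subseteq R$ with $|C|\le\beta$ satisfies*
$$\big|\{k:H_{k,i}<\min_{i'\in C}H_{k,i'}\}\big|\le K/\beta.$$

Every member of $R$ covers itself. A leave-one-out argument in the style of Clarkson [16] shows that a random sample also covers nearly everything else.

**Lemma 2.** *Fix $H$, and let $R$ contain each element of $U$ independently with probability $p$. With probability at least $1-e^{-\Lambda}$, at most $e\beta\Lambda/p$ elements of $U$ are not $\beta$-covered by $R$.*

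*Proof.* Call $i\in R$ *exposed* if it is not $\beta$-covered by $R\setminus\{i\}$. Among any $\beta+1$ elements, one is strictly below all the others on at most $K/(\beta+1)$ tasks, because these sets of tasks are disjoint. So at most $\beta$ elements are exposed. Whether $R\setminus\{i\}$ covers $i$ is independent of whether $i\in R$. Therefore
$$\mathbb E\,\#\{\text{uncovered}\}=\frac{1-p}{p}\,\mathbb E\,\#\{\text{exposed}\}\le\frac\beta p.$$
Now couple $R$ so that it contains $\Lambda$ independent samples of rate $p/\Lambda$. By Markov's inequality, each leaves more than $e\beta\Lambda/p$ elements uncovered with probability at most $1/e$. Enlarging a sample preserves coverage, so $R$ fails only if all $\Lambda$ samples fail. □

### 4.2 Levels and Audits

A *ladder* is a sequence of learners, called levels $0,\dots,J$. Level $j$ is responsible for a changing set $U_j(t)$ of experts, and it mixes a random sample of them with level $j-1$. Meanwhile every expert is audited on a random set of tasks. An expert that is far ahead of level $j$ on its audit tasks is placed in $U_{j+1}(t)$.

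The parameters are an integer width $W$, a committee size $b$ that is a power of two, and numbers $a,G,B$. Let $Y_k^j(t)$ be the mix loss of level $j$ on task $k$ up to time $t$. With $\psi(z)=\min\{G,\max\{z,0\}\}$, we measure the lead of expert $i$ over level $j$ by
$$d_{k,i}^j(t)=\psi\big(\lfloor Y_k^j(t)\rfloor-X_{k,i}(t)-j(a+1)\big),\qquad D_i^j(t)=\sum_kd_{k,i}^j(t).$$
The rounding serves only to save computation.

For $i\in U_j(t)$, its *entry time* is the least $s$ with $i\in U_j(s)\cap\dots\cap U_j(t)$. The *sources* of level $j$ are a symbol $\bot$, which proposes the distribution of level $j-1$, and the pairs $(i,s)$, which propose expert $i$. The source $\bot$ is always *live*. The pair $(i,s)$ is live at time $t$ if $i\in U_j(t)$ has entry time $s$ and belongs to the sample $R_j$ drawn below. Each level has at most $3NT$ sources in all.

**Algorithm 1** Ladder

1. Input: width $W$, and a mixing rule from Section 4.3 with its parameters $a,b,G,B$.
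2. Set $Q=W/(6b\Lambda)$. Let $J$ be the least positive integer with $WQ^{J-1}\ge N$.
3. For $1\le j\le J$, put each expert in $R_j$ independently with probability $p_j=\min\{1,WQ^{j-1}/N\}$.
4. For $1\le j<J$ and each task $k$, independently draw a *window* $A_{j,k}$ of $W$ cyclically consecutive experts with a uniform starting point.
5. Set $U_1(t)=[N]$ for all $t$, and $U_j(0)=\emptyset$ for $j\ge2$.
6. On each round $t$:
   - Level $0$ plays expert $1$. Levels $1,\dots,J$ in turn mix their sources. Output the distribution $w^t$ of level $J$.
   - View expert $1$, the experts of the sources being mixed, and the windows $A_{j,\kappa(t)}$. Update all levels.
   - For $1\le j<J$, set
$$U_{j+1}(t)=\Big\{i:\ \frac NW\sum_{k:\,i\in A_{j,k}}d_{k,i}^j(t)>(4j+1)B\Big\}.$$

We always have $Q\ge2$ and $W\le2N$. If $J\ge2$, then $2Q^{J-1}\le WQ^{J-2}<N$. Thus in all cases
$$J\le1+\frac{\ln N}{\ln Q},\qquad J\le\log_2N\le\frac{\Lambda}{10}.\tag{2}$$

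### 4.3 Two Mixing Rules

Both rules are instances of the specialist algorithm. The first is accurate, and the second is cheap when the vectors $x^t$ are sparse.

*The shared rule.* There is a specialist $(h,\mu,F)$ for each source $h$, each $\mu\in\{1,\frac12,\dots,2^{-\lfloor\log_2K\rfloor}\}$ and each $F\subseteq[K]$. Its initial weight is $e^{-\Lambda}\mu^{|F|}(1+\mu)^{-K}$. It is awake on round $t$, and follows $h$, when $h$ is live at time $t-1$ and $\kappa(t)\in F$. The parameters are
$$a=4\ln m,\quad G=\Lambda^2,\quad m\Lambda^2\le b<2m\Lambda^2,\quad B=\frac{93K}{m}+2m\Lambda^5+\frac{G\Lambda^2N}{W}.$$

*The local rule.* At each level, every task keeps a list of sources, initially $\{\bot\}$. If round $t$ increases $\lfloor Y_k^j\rfloor$, the level-$j$ list of task $k$ is *refreshed*: it is replaced by the sources live at time $t$. The specialist $(h,k)$ has initial weight $e^{-\Lambda}$. It is awake, and follows $h$, on the rounds of task $k$ that begin with $h$ in the list. The parameters are
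$$a=3\Lambda,\quad G=1,\quad \frac{W}{24\Lambda}<b\le\frac{W}{12\Lambda},\quad B=\frac Kb+\frac{G\Lambda^2N}{W}.$$

Under either rule, $B\ge1$ and the initial weights sum to at most $3NTKe^{-\Lambda}\le1$.

Fix a level $j\ge1$ and a time $t$. Let $s_i$ be the entry time of $i$ if $i\in U_j(t)$, and let $s_i=t$ otherwise. Define
$$H_{k,i}=Y_k^{j-1}(s_i)+X_{k,i}(t)-X_{k,i}(s_i).\tag{3}$$
This is the loss of following level $j-1$ until time $s_i$ and expert $i$ afterwards. Neither $H$ nor $U_j(t)$ depends on $R_j$, so Lemma 2 applies to them. The next lemma shows that level $j$ keeps up with every covered expert, including those it never follows.

**Lemma 3.** *Suppose that $i\notin U_j(t)$, or that $i$ is $\beta$-covered by $U_j(t)\cap R_j$, with respect to (3), for every power of two $\beta\le b$. Then under either rule*
$$\sum_k\psi\big(Y_k^j(t)-H_{k,i}-a\big)\le B.$$

Consequently only uncovered experts move up, and the bound on $|U_j(t)|$ shrinks by a factor $Q$ per level. The top level can follow all the experts that reach it.

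**Proposition 1.** *For every fixed sequence, with probability at least $1-6N^2Te^{-\Lambda}$,*
$$|U_j(t)\cap R_j|\le2W\ \text{ for all }j,t,\qquad\text{and}\qquad D_i^J(T)\le4JB\ \text{ for all }i.$$

On this event every view has at most $3JW$ elements.

## 5 Predicting with Thinned Losses

Since $\psi$ is truncated at $G$, Proposition 1 allows a few tasks on which an expert is far ahead of the ladder. A wider ladder has fewer such tasks, and we can afford one by observing each of its losses with smaller probability. Doubling the width halves the number of exceptional tasks and doubles the cost per task. We therefore run all widths together and let each task choose among them.

**Algorithm 2** Multitask Forecaster with Budget $M$

1. Input: $\eta\in(0,1]$, $M\ge\Lambda^4$, and optionally $m\le M/\Lambda^8$. Set $\theta=\eta/4$ and $W_0=\lfloor M/\Lambda^2\rfloor$.
2. For $\nu=0,\dots,\lceil\log_2(N/W_0)\rceil$, run a ladder with the local rule and width $2^\nu W_0$ on the losses $x_i^t=\theta Z_{\nu,i}^t\ell_i^t$. The $Z_{\nu,i}^t$ are independent Bernoulli variables of mean $2^{-\nu}$.
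3. If $m$ is given, also run a ladder with the shared rule and width $W_0$ on $x_i^t=\theta\ell_i^t$. For this ladder, $Z\equiv1$.
4. On each round $t$:
   - For each ladder, draw one expert from its distribution $w^t$. Consult the drawn experts and, for each ladder, the experts in its view with $Z=1$.
   - Average the advice of the drawn experts, using an exponentially weighted average forecaster over the ladders kept for task $\kappa(t)$. It has rate $\theta$, with initial weight $1/2$ on the shared ladder and $1/\Lambda$ on each local ladder.
5. If some $|U_j(t)\cap R_j|$ exceeds twice the width of its ladder, or a round would need more than $M$ consultations, stop consulting and predict $1/2$ from then on.

**Theorem 2.** *Let $\Lambda^4\le M\le N$. Algorithm 2 has budget $M$ and expected total running time $\tilde O(N+MT)$. For every sequence of tasks, advice and outcomes,*
$$\mathbb E\hat L\le c_\eta L_*+\frac{O(\Gamma)}{\eta},$$
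*where $\Gamma$ may be taken as follows.*

*(a) If $m$ is not given, then simultaneously for all $m$,*
$$\Gamma=\Lambda^2K+\Lambda^8\,\frac{m(N+K)}{M}.$$

*(b) If $m$ is given and $M\ge m\Lambda^8$, then*
$$\Gamma=K\ln m\cdot\frac{\ln N}{\ln(M/m)}+\Lambda^8m\Big(\frac NM+m\Big).$$

The coefficient of $L_*$ is exactly that of (1), and the bound does not depend on the number of task changes. With many tasks, the first term in (b) dominates, which gives the following.

**Corollary 1.** *Suppose $m\Lambda^8\le M\le N$ and $K\ge\Lambda^8m(N/M+m)$.*

*(i) If $M\ge mN^\epsilon$ for some $\epsilon>0$, then Algorithm 2 satisfies*
$$\mathbb E\hat L\le c_\eta L_*+O\Big(\frac{K\ln m}{\epsilon\,\eta}\Big).$$

*(ii) If $M\ge m^2$, its complexity term is $O(K\ln m\cdot\ln N/\ln M)$. For the absolute loss, and $T$ at least a sufficiently large constant times this quantity, no forecaster with budget $M$ has a complexity term of smaller order.*

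The last claim is Theorem 1 with $\gamma=1$, after padding the sequence with rounds on which all experts are correct.

For example, let $m$ and $\epsilon\in(0,1)$ be fixed, let $K\ge N$, and let $K$ and $T$ be polynomial in $N$. For large $N$ we obtain (1) in amortized time $\tilde O(N^\epsilon)$ per round, where [4, 5] need time of order $N$. A condition on each of $K$ and $M$ is needed: by Theorem 1, a complexity term $O(K\ln m)$ forces $K\ln m=\Omega(mN/M)$ and $mM\ge N^{\Omega(1)}$.

**Corollary 2.** *Let $\Lambda^4\le M\le N$ and $T\ge C\,\Gamma_1$, where $C$ is a sufficiently large absolute constant and $\Gamma_1$ is as in Theorem 1. For the absolute loss, the minimax expected regret with budget $M$ is*
$$\tilde\Theta\left(\sqrt{T\Big(K+\frac{m(N+K)}{M}\Big)}\right).$$

*Proof.* For the upper bound, use Theorem 2(a) with $\eta=\sqrt{\Gamma/T}$ and $c_\eta\le1+\eta$. If $\Gamma>T$, the trivial bound $T$ suffices. For the lower bound, use Theorem 1 with $\gamma=\sqrt{C\Gamma_1/T}$ and pad the sequence. Here $\Gamma_\gamma\le\Gamma_1$, and both are within logarithmic factors of $K+m(N+K)/M$. □

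Running the algorithm of [6] on each task gives the bound $O(\sqrt{TK(N/M)\ln N})$. Corollary 2 replaces the product of $K$ and $N/M$ by a sum.

## 6 Conclusion

Related tasks can share the computational cost of searching for good experts, as well as the statistical cost. Three questions remain open.

Our powers of $\Lambda$ are large, so the savings are asymptotic, and for $M=N$ the algorithms of [4, 5] remain preferable. Can these factors, and the $m^2$ term in Theorem 2(b), be removed?

Lemma 2 needs the losses to be independent of the sample. What is the best bound against an environment that sees which experts are consulted?

Finally, does the rate of Corollary 2 persist for constant budgets, and in particular for $M=1$?

## A Proofs

We use the following Chernoff bounds for a sum $\xi$ of independent $[0,1]$-valued variables and $u,\delta>0$. If $\mathbb E\xi\le u$, then $P(\xi\ge u+\delta)\le e^{-\delta^2/(2(u+\delta))}$. If $\mathbb E\xi\ge u\ge\delta$, then $P(\xi\le u-\delta)\le e^{-\delta^2/(2u)}$.

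*Proof (of Theorem 1).* We treat the first term of $\Gamma_\gamma$, the term $mN/M$ and the term $mK/M$ separately, and use the construction for the largest. We may fix the forecaster's coins. The outcomes are always independent fair bits. In each construction, even a forecaster that knows all hidden parameters has expected loss at least $(1-\gamma)/2$ per round.

**The first term.** We use the familiar device of repeatedly eliminating random experts (see, e.g., [14]). Set
$$n=\Big\lceil\frac{\ln m}{2\gamma^2}\Big\rceil,\qquad Q=4mM\lceil\gamma^{-2}\rceil,\qquad J=1+\lfloor\log_Q(N/m)\rfloor.$$
Then $Q\ge4Mn$, $n=\Theta(\gamma^{-2}\ln m)$ and $J=\Theta(1+\ln N/\ln(mM/\gamma))$.

Form $Q^{J-1}$ disjoint blocks of $m$ experts. Any remaining experts always predict $1/2$. Let $\mathcal B_1$ be the set of all blocks, and let $\mathcal B_{j+1}$ be a uniform subset of $\mathcal B_j$ of size $|\mathcal B_j|/Q$. For each task $k$ and block $g$, draw an independent uniform permutation $\sigma_{k,g}$ of $[m]$.

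There are $J$ stages, each with $n$ rounds of every task. On each round draw bits $z_1,\dots,z_m$, where $z_1=y$ with probability $(1+\gamma)/2$ and the others are independent and fair. In stage $j$, on task $k$, expert $v$ of block $g$ predicts $z_{\sigma_{k,g}(v)}$ if $g\in\mathcal B_j$, and $1/2$ otherwise. For every task, the single block in $\mathcal B_J$ contains an expert that always predicts $z_1$. Hence $\mathbb EL_*\le KJn(1-\gamma)/2$.

Fix $k$ and $j$. Let $E$ be the event that no block of $\mathcal B_j$ is consulted on task $k$ before stage $j$. In a stage $j'<j$, at most $Mn$ blocks are consulted on this task. Given $\mathcal B_1,\dots,\mathcal B_{j'}$ and the history through that stage, each lies in $\mathcal B_j$ with probability at most $Q^{j'-j}$. So $P(E)\ge1-Mn/(Q-1)\ge1/2$.

Condition on all the sets $\mathcal B_{j'}$, all variables of other tasks, the bits $(y,z)$ of task $k$ before stage $j$, and the $\sigma_{k,g}$ with $g\notin\mathcal B_j$. These determine whether $E$ holds and, if it does, the whole history before stage $j$. The remaining permutations are still independent and uniform. We may generate them as $\sigma_{k,g}=\rho\circ\sigma'_g$, with $\rho$ and the $\sigma'_g$ independent and uniform.

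Reveal the $\sigma'_g$ to the forecaster and, on each round of task $k$ in stage $j$, all the bits $z'_v=z_{\rho(v)}$. These determine the advice. On $E$, the informative index $V=\rho^{-1}(1)$ is uniform at the start of the stage. On a given round, the only evidence about $V$ consists of at most $n-1$ earlier pairs $(z',y)$, since the current $z'$ is uniform and independent of $V$.

Let $p$ be the posterior of $V$. The conditional probability that $y=1$ is $\frac12+\frac\gamma2\sum_vp_v(2z'_v-1)$. So the expected loss is at least $\frac12-\frac\gamma2\mathbb E\|p\|_2$. Let $\lambda_v$ be the likelihood ratio of the earlier pairs under $V=v$ against the law $P_0$ of independent fair bits. Then $\mathbb E_0\lambda_v^2\le(1+\gamma^2)^{n-1}\le\sqrt m$, and
$$\mathbb E\|p\|_2^2\le\mathbb E\max_vp_v=\frac1m\mathbb E_0\max_v\lambda_v\le\frac1m\Big(\sum_v\mathbb E_0\lambda_v^2\Big)^{1/2}\le m^{-1/4}.$$
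Thus $\mathbb E\|p\|_2\le2^{-1/8}<0.92$. As $P(E)\ge1/2$, every round has expected loss at least $(1-\gamma)/2+\gamma/50$. The expected regret is at least $KJn\gamma/50$, as required.

**The other two terms.** We adapt the standard argument of [17, 6]. Let $(K',N')$ be $(m,N)$ or $(K,m)$. If $N'<64M$, then $K'N'/M\le64K$ and the first construction suffices. Otherwise put $u=\lceil1/(16\gamma^2)\rceil$ and $n=\lfloor uN'/(8M)\rfloor\ge8u$.

Present $K'$ tasks in turn, for $n$ rounds each. Every task has an independent uniform good expert in $[N']$, which is correct with probability $(1+\gamma)/2$. All other advice consists of independent fair bits. There are at most $m$ good experts, so $\mathbb EL_*\le K'n(1-\gamma)/2$.

Fix a task and the history before it. Let $n_i$ count its rounds on which $i$ is consulted. Let $P_i$ be the law when $i$ is good, and $P_0$ the law when all advice is fair. The average over $i\in[N']$ of $P_0(n_i\ge u)$ is at most $nM/(uN')\le1/8$.

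Generate the correctness bits of expert $i$ in the order in which they are consulted. The event $\{n_i\ge u\}$ depends on only the first $u-1$ of them. The $\chi^2$ bound on total variation gives
$$P_i(n_i\ge u)-P_0(n_i\ge u)\le\tfrac12\sqrt{(1+\gamma^2)^{u-1}-1}\le\tfrac14 .$$
Hence the good expert is consulted on at most $u+3n/8\le n/2$ rounds in expectation. On the other rounds the expected loss is $1/2$. The expected regret is at least $K'n\gamma/4=\Omega(K'N'/(M\gamma))$, and the length is $O(K'N'/(M\gamma^2))$. □

*Proof (of Lemma 3).* Write $Y=Y^j$ and $n_i(z)=|\{k:Y_k(t)-H_{k,i}>z\}|$. The sum to be bounded equals $\int_a^{a+G}n_i(z)\,dz$. With $s=s_i$,
$$Y_k(t)-H_{k,i}=\big[Y_k(s)-Y_k^{j-1}(s)\big]+\big[Y_k(t)-Y_k(s)-X_{k,i}(t)+X_{k,i}(s)\big].\tag{4}$$
Call $i$ *direct* if $i\notin U_j(t)$ or $i\in U_j(t)\cap R_j$. In the first case the second bracket is zero. In the second case the source $(i,s)$ is live at times $s,\dots,t$ and at no earlier time. If $i$ is $\beta$-covered through a committee $C\subseteq U_j(t)\cap R_j$, then
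$$n_i(z)\le K/\beta+\sum_{i'\in C}n_{i'}(z),\tag{5}$$
and all members of $C$ are direct.

**The local rule.** Let $i$ be direct. Lemma 1 for $(\bot,k)$ bounds the first bracket in (4) by $\Lambda$.

If $i\in U_j(t)\cap R_j$, let $t_0$ be the first refresh time of task $k$ in $[s,t]$, or $t_0=t$ if there is none. Mix losses are at most one, so $Y_k(t_0)-Y_k(s)\le2$. Up to time $t$, the specialist $((i,s),k)$ is awake exactly on the rounds of task $k$ in $(t_0,t]$. Lemma 1 and $x\ge0$ bound the second bracket by $\Lambda+2$. Thus
$$Y_k(t)-H_{k,i}\le3\Lambda=a\qquad\text{for all }k\text{ and all direct }i.\tag{6}$$
So $n_i(a)=0$ for direct $i$, and (5) gives $n_i(a)\le K/b$ for $b$-covered $i$. Since $G=1$, the integral is at most $K/b\le B$.

**The shared rule.** Let $F\subseteq[K]$ have size $n\ge1$. Choose $\mu$ in the grid with $n/K\le\mu<2n/K$. For every source $h$, the initial weight of $(h,\mu,F)$ satisfies
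$$\ln(1/v^0)\le\Lambda+n\ln(1/\mu)+\mu K\le\Lambda+n\big(\ln(K/n)+2\big).$$
For direct $i$, apply Lemma 1 to $(\bot,\mu,F)$ at time $s$ and, if $i\in U_j(t)\cap R_j$, to $((i,s),\mu,F)$ at time $t$. By (4),
$$\sum_{k\in F}\big(Y_k(t)-H_{k,i}\big)\le2\Lambda+2n\big(\ln(K/n)+2\big).$$
Take $F$ to be the set counted by $n_i(z)$. If $n\ge\Lambda$, the inequality gives $z/2\le\ln(K/n)+3$. Hence $n_i(z)\le\Lambda+21Ke^{-z/2}$ for every direct $i$.

For covered $i$ and $z\ge0$, use (5) with $\beta$ the largest power of two not exceeding $\min\{b,e^{z/4}\}$. This gives
$$n_i(z)\le23Ke^{-z/4}+K/b+b\Lambda,$$
a bound that also holds for direct $i$. Its integral over $[a,a+G]$ is at most
$$92K/m+G(K/b+b\Lambda)\le93K/m+2m\Lambda^5\le B.\qquad\square$$

*Proof (of Proposition 1).* Expose the randomness in the order $R_1$, the windows of level $1$, $R_2$, the windows of level $2$, and so on. The processes $U_j$ and $Y^{j-1}$ are determined before $R_j$ is exposed. The process $Y^j$ is determined before the windows of level $j$ are exposed. For each $1\le j\le J$ and $0\le t\le T$, we exclude three kinds of events.

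1. For a power of two $\beta\le b$, more than $e\beta\Lambda/p_j$ members of $U_j(t)$ are not $\beta$-covered by $U_j(t)\cap R_j$. By Lemma 2 this has probability at most $e^{-\Lambda}$ for each $\beta$.

2. We have $|U_j(t)|\le N/Q^{j-1}$ but $|U_j(t)\cap R_j|>2W$. Under the first condition the conditional mean of the intersection is at most $W$. The probability is therefore at most $e^{-W/4}\le e^{-\Lambda}$, since $Q\ge2$ implies $W\ge12\Lambda$.

3. For $j<J$ and an expert $i$, the audit errs. This means that $D_i^j(t)\le4jB$ and $i\in U_{j+1}(t)$, or that $D_i^j(t)>(4j+2)B$ and $i\notin U_{j+1}(t)$. The events $i\in A_{j,k}$ are independent over $k$, each of probability $W/N$. Apply the Chernoff bounds to $\xi=G^{-1}\sum_{k:\,i\in A_{j,k}}d_{k,i}^j(t)$, with $\delta=WB/(NG)\ge\Lambda^2$ and with $u=4j\delta$ or $u=(4j+2)\delta$. By (2), the probability is at most $e^{-\delta/(8j+4)}\le e^{-\Lambda}$.

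There are at most $3N\cdot J(T+1)\le6N^2T$ such events. Assume none occurs. We prove by induction on $j$ that, for all $t$,

- $|U_j(t)|\le N/Q^{j-1}$, and
- $D_i^j(t)\le4jB$ for every $i$ that satisfies the hypothesis of Lemma 3.

We start with the second claim. First, $D_i^{j-1}(s_i)\le(4j-1)B$. For $j=1$ this holds because $s_i=0$. For $j\ge2$ and $i\notin U_j(t)$, it follows from the correctness of the audit at time $s_i=t$. For $j\ge2$ and $i\in U_j(t)$, we have $s_i\ge1$ and $i\notin U_j(s_i-1)$, so $D_i^{j-1}(s_i-1)\le(4j-2)B$. One further round raises this quantity by at most $1\le B$.

Next, (3) gives
$$\lfloor Y_k^j(t)\rfloor-X_{k,i}(t)-j(a+1)\le\big[Y_k^j(t)-H_{k,i}-a\big]+\big[\lfloor Y_k^{j-1}(s_i)\rfloor-X_{k,i}(s_i)-(j-1)(a+1)\big].$$
The function $\psi$ is nondecreasing and subadditive. Applying it, summing over $k$ and using Lemma 3, we get $D_i^j(t)\le B+(4j-1)B=4jB$.

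The first claim is trivial for $j=1$. For $j<J$, the second claim and the correctness of the audit show that every member of $U_{j+1}(t)$ lies in $U_j(t)$ and is uncovered for some power of two $\beta\le b$. Summing over these $\beta$,
$$|U_{j+1}(t)|\le\frac{2eb\Lambda}{p_j}\le\frac{6b\Lambda N}{WQ^{j-1}}=\frac N{Q^j}.$$
This completes the induction. Since no event of the second kind occurs, $|U_j(t)\cap R_j|\le2W$ throughout. Finally, $p_J=1$, so at level $J$ every expert satisfies the hypothesis of Lemma 3. □

*Proof (of Theorem 2).* We have $W_0\ge\max\{\Lambda^2,M/(2\Lambda^2)\}$. There are at most $\Lambda/10$ ladders, all of width at most $2N$. Each local ladder has $Q\ge2$ by the choice of $b$. In case (b), the shared ladder has
$$Q\ge\frac{M}{24m\Lambda^5}\ge(M/m)^{1/4}\ge2,\qquad\text{so by (2)}\qquad J\le\frac{5\ln N}{\ln(M/m)}.\tag{7}$$
We analyze the process without the stopping rule of step 5, and show that this rule is rarely needed.

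**Undoing the thinning.** Fix a ladder with sampling rate $q$. Write $Y_k=Y_k^J(T)$ and $X_{k,i}=X_{k,i}(T)$. The distribution $w^t$ does not depend on the variables $Z$ of round $t$. Conditionally on the ladder's samples and windows and on the past, convexity of the exponential gives
$$\mathbb E\,e^{x_i^t}\le\exp\big(q(e^\theta-1)\ell_i^t\big),\qquad\mathbb E\,e^{-\hat x^t}\le\exp\big(-q(1-e^{-\theta})\,w^t\cdot\ell^t\big).$$
Apply Markov's inequality to the resulting supermartingales. Each of the inequalities
$$X_{k,i}\le q(e^\theta-1)L_{k,i}+\Lambda,\qquad q(1-e^{-\theta})\sum_{t\in\tau(k)}w^t\cdot\ell^t\le Y_k+\Lambda$$
fails with probability at most $e^{-\Lambda}$. Together they imply
$$\sum_{t\in\tau(k)}w^t\cdot\ell^t\le e^\theta L_{k,i}+\frac{Y_k-X_{k,i}+2\Lambda}{q(1-e^{-\theta})}.\tag{8}$$
For the shared ladder there is no thinning, and (8) holds surely without the term $2\Lambda$.

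**The budget.** Proposition 1 applies to each ladder conditionally on its variables $Z$. Suppose the size bounds of that proposition have held up to the start of a round. The number of viewed experts with $Z=1$ is then a sum of independent Bernoulli variables with mean at most $\frac{\Lambda}{10}\cdot\frac{3\Lambda}{10}W_0\le0.03M$. It exceeds $M/2$ with probability at most $e^{-M/5}\le e^{-\Lambda}$. The drawn experts add at most $\Lambda/10\le M/2$ consultations.

By a union bound, the conclusions of Proposition 1, all instances of (8), and the budget hold together except with probability at most
$$\big(N(6N^2T+2KN)+T\big)e^{-\Lambda}\le1/T.$$
The exceptional event contributes at most $1$ to the expected loss. Outside it, step 5 is never triggered. From now on we condition on an outcome of all samples, windows and variables $Z$ outside this event. Only the draws in step 4 remain random, and they do not affect the ladders.

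**Choosing a ladder for each task.** Let $\pi:[K]\to[N]$ attain $L_*$, with image of size at most $m$. We use the standard bound for exponential weights with initial weights summing to at most one [1]. For any ladder of initial weight $\omega$, it bounds the expected loss on task $k$ by
$$c_\theta\Big(\sum_{t\in\tau(k)}w^t\cdot\ell^t+\frac{\ln(1/\omega)}{\theta}\Big).$$
Also $c_\theta e^\theta\le e^{3\theta/2}=e^{3\eta/8}\le1+\eta/2\le c_\eta$. By (8), the expected loss on task $k$ is at most $c_\eta L_{k,\pi(k)}+O(\Delta_k)/\eta$, where we may take

- $\Delta_k=2^\nu\Lambda^2$, if local ladder $\nu$ has $Y_k-X_{k,\pi(k)}\le\Lambda^2$;
- $\Delta_k=J\ln m+d_k$, if the shared ladder, with $J$ levels, has $d_k:=d_{k,\pi(k)}^J(T)<\Lambda^2$.

For the second choice, note that $d_k<G$ implies $Y_k-X_{k,\pi(k)}\le J(a+1)+1+d_k$.

Say that a local ladder *misses* task $k$ if $Y_k-X_{k,\pi(k)}>\Lambda^2$. By (2), $J(3\Lambda+1)+2\le\Lambda^2$, so a missed task contributes $1$ to $D_{\pi(k)}^J(T)$. By Proposition 1, the number of tasks missed by ladder $\nu$ is at most
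$$4mJB\le\frac{m\Lambda^3(N+K)}{2^\nu W_0}.$$
The last local ladder has $J=1$, $p_1=1$ and $H_{k,i}=X_{k,i}$ at time $T$. By (6), it misses no task.

Let $\nu(k)$ be the first local ladder that does not miss $k$. A task with $\nu(k)=\nu\ge1$ is missed by ladder $\nu-1$. Hence
$$\sum_{k:\,\nu(k)\ge1}2^{\nu(k)}\Lambda^2\le\frac\Lambda{10}\cdot\frac{2m\Lambda^5(N+K)}{W_0}=O\Big(\Lambda^8\,\frac{m(N+K)}M\Big).\tag{9}$$
The tasks with $\nu(k)=0$ contribute at most $\Lambda^2K$. This proves (a).

For (b), use the shared ladder when $d_k<\Lambda^2$, and local ladder $\nu(k)$ otherwise. In the latter case, if $\nu(k)=0$ then $\Delta_k=\Lambda^2=d_k$. So $\sum_k\Delta_k$ is at most $KJ\ln m+\sum_kd_k$ plus the quantity in (9). Proposition 1 for the shared ladder gives
$$\sum_kd_k\le4mJB=O\Big(JK+\Lambda^6m^2+\Lambda^7\,\frac{mN}M\Big).$$
Now (7) and $\Lambda^8mK/M\le K$ yield (b).

**Running time.** Drawing the sets $R_j$ takes time $\tilde O(N)$. All data of a task, including the starting points of its windows, are created on first use and kept in dictionaries. The audit sums are maintained incrementally. Membership in $U_{j+1}$ and the set of live sources are updated only for experts whose audit sum has changed. By step 5, a level never mixes more than $2W+1$ sources.

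Consider the shared rule. Let $r_{k,h}$ be the mix loss of the level minus that of source $h$, summed over the rounds of task $k$ that began with $h$ live. The specialists $(h,\mu,\cdot)$ have total weight
$$e^{-\Lambda}\prod_k\frac{1+\mu e^{r_{k,h}}}{1+\mu}.$$
If $h$ is live, the fraction of this weight that is awake on task $k$ is $\mu e^{r_{k,h}}/(1+\mu e^{r_{k,h}})$. A round changes only one factor of the product. So a round of the shared ladder, including its audits, takes time $\tilde O(W_0)$.

Now consider a local ladder of rate $q$ and width $W=W_0/q$. Its view is a union of at most $2J$ lists and intervals. We find the viewed experts with $Z=1$ by geometric skips through each of these, discarding hits on experts that belong to an earlier list or interval. This takes expected time $\tilde O(qW)=\tilde O(W_0)$.

The weights in each list are kept in a binary sum tree, with their common factor stored separately. Without a refresh, the only leaves that change are that of $\bot$ and those of experts with $Z=1$. Likewise, since $\lfloor Y_k^j\rfloor$ is unchanged, the only audit terms that change are those with $Z=1$. The trees give the mix losses and the drawn expert with polylogarithmic overhead.

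A refresh rebuilds one list and rescans at most one window, in time $\tilde O(W)$. Level $j$ has at most $\sum_kY_k^j(T)$ refreshes. By Jensen's inequality, a mix loss is at most the average of $x^t$ under the distribution played, so its expectation is at most $q$. The expected cost of all refreshes is therefore $\tilde O(qTW)=\tilde O(W_0T)$. Summing over the levels and ladders gives expected total time $\tilde O(N+MT)$. □
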